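# Glassy phases above the Nishimori line in Ising spin glasses on decorated graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Ising systems whose couplings are independent samples from a non-trivial law with Nishimori's symmetry and a finite fourth moment. At each temperature in an interval immediately above the Nishimori line, we prove that finite networks of two- and four-spin bonds approximate effective couplings of every possible distribution. For ±J couplings, planar networks of pair bonds suffice. We obtain sparse decorated random systems which are paramagnetic on the line and become spin glasses, with broken replica symmetry, on heating. Others have a glassy ferromagnetic phase above the line. Gauge symmetry therefore does not confine glassy phases to the low temperature side.

## 1 Introduction

Few exact statements about frustrated magnets hold on every graph. Most come from gauge symmetry, and the strongest concern the Nishimori line [1], where the temperature matches the disorder. In the language of error-correcting codes [2], the Gibbs measure on this line is the posterior distribution of the message. A higher temperature describes a decoder which overestimates the noise.

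Gillin, Nishimori and Sherrington [3] asked which parts of the ferromagnetic phase of a multispin glass are glassy. Their main exact result is that the distributions $P_m$ of the magnetization and $P_q$ of the overlap coincide on the line, so that a simple $P_m$ forces a simple $P_q$. Nishimori and Sherrington [4] obtained the same identity for the ±J model, and inferred that a mixed (glassy ferromagnetic) phase can only lie below the line. The identity holds on any graph. The inference also requires that heating from the line cannot create a glass.

We show that it can, and that the failure is complete. For every admissible coupling law, including the Gaussian and ±J laws, there is an interval of temperatures above the line in which finite networks imitate a bond of any prescribed distribution (Theorem 1). The networks have two- and four-spin bonds, or only pair bonds in the ±J case, and they depend on the chosen temperature. Decorating a sparse random graph with such a network gives a spin glass lying above a paramagnet, or a glassy ferromagnet above the line (Theorem 2). The results concern these specially built systems, and do not decide the question for the hypercubic lattice.

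Earlier work has concentrated on the line and the region below it. On the line there are Griffiths inequalities [5], and overlaps concentrate after a small perturbation in a broad class of models [6]. Replica symmetry breaking has been reported on the line when the signal has a structured prior [7], whereas our prior is uniform. Below the line, Pei [8] proved reentrance of the ferromagnetic boundary in $p$-spin models, as predicted in [9], and on a decorated ±J lattice. That lattice is the closest precedent for our constructions. Imitating one coupling by a network of others is a standard idea for deterministic systems [10, 11, 12]. The difficulty here is that the bonds are random, identically distributed, and each more ferromagnetic than the Nishimori condition requires. The new ingredient is a network whose mean square correlation increases on heating from the line.

Networks are introduced in §2, and the new ingredient is constructed in §3. We determine the attainable couplings in §4 and the resulting phases in §5. After the conclusions, two appendices supply the remaining proofs.

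## 2 The effective coupling approach

Throughout, $\nu\ne\delta_0$ is a probability law on $\mathbb R$ with finite fourth moment such that, for some $\lambda\in(0,\infty)$,
$$\nu_0(dJ)=e^{-\lambda J}\nu(dJ)\quad\text{is an even measure.}\tag{1}$$
For a Gaussian law, $\lambda$ is the mean divided by the variance. The ±J law has $J=\pm1$ with probabilities $e^{\pm\lambda}/(2\cosh\lambda)$.

On a finite hypergraph we take independent couplings $J_e$ of law $\nu$. The Gibbs average $\langle\cdot\rangle_\beta$ has weight $\exp(\beta\sum_eJ_e\sigma_e)$, where $\sigma_e=\prod_{i\in e}\sigma_i$ and $\sigma_i=\pm1$. The Nishimori line is $\beta=\lambda$, and the region above it is $\beta<\lambda$. We write $\mathbb E$ for the disorder average and $\Rightarrow$ for convergence in law. Averaging over the gauge transformations $J_e\to J_e\tau_e$ gives Nishimori's identity [1]: for any set of sites $A$ and any bounded odd function $f$,
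$$\mathbb E f(\langle\sigma_A\rangle_\beta)=\mathbb E\big[f(\langle\sigma_A\rangle_\beta)\,\langle\sigma_A\rangle_\lambda\big].\tag{2}$$

A *network* is a finite hypergraph with distinct edges of size two or four, and with two terminals $0,1$ which do not themselves form an edge. By spin-flip symmetry, summing over the other spins leaves a weight proportional to $\exp(K_\beta\sigma_0\sigma_1)$. We call $K_\beta$ the *effective coupling*. It satisfies $\tanh K_\beta=\langle\sigma_0\sigma_1\rangle_\beta$ and $|K_\beta|\le\beta\sum_e|J_e|$.

Couplings in parallel add. Couplings $K,K'$ in series give
$$\phi_K(K')=\operatorname{artanh}(\tanh K\tanh K'),\qquad|\phi_K(K')|\le|K|\,|\tanh K'|,\tag{3}$$
where the bound follows from the convexity of $\operatorname{artanh}$ on $[0,1)$. An $(n,L)$-*bundle* consists of $n$ parallel chains, each made of $L\ge2$ independent copies of a given coupling.

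**Lemma 1.** *Let $K$ be a random coupling with $0<\mathbb EK^4<\infty$, and put $m=\mathbb E\tanh K$ and $q=\mathbb E\tanh^2K$. If $L\to\infty$, $nm^L\to h$ and $nq^L\to t$, with $h,t$ finite, then the coupling of the bundle converges in law to $\mathcal N(h,t)$.*

*Proof.* Let $r=\mathbb E|\tanh K|^3$, so that $r<q$. Let $C_L$ be the coupling of one chain. By (3), $\mathbb E|C_L|^k\le r^{L-1}\mathbb E|K|^k$ for $k=3,4$. Since $|x-\tanh x|\le|x|^3$ and $|x^2-\tanh^2x|\le x^4$,
$$\mathbb EC_L=m^L+O(r^L),\qquad\mathbb EC_L^2=q^L+O(r^L),\qquad\mathbb E|C_L|^3+\mathbb EC_L^4=O(r^L).\tag{4}$$
As $nr^L\to0$, the claim follows from Lyapunov's theorem, or from Chebyshev's inequality if $t=0$. ∎

For a bare bond $K=\beta J$, write $m(\beta)$ and $q(\beta)$ for these moments. By (2), $m(\beta)=\mathbb E[\tanh\beta J\tanh\lambda J]$. Hence
$$q(\beta)<m(\beta)<q_0:=m(\lambda)=q(\lambda)\qquad(0<\beta<\lambda).\tag{5}$$
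Differentiation also gives $q'(\lambda)=2m'(\lambda)>0$.

**Lemma 2.** *(i) Fix $0<\beta<\lambda$ and $h\ge0$. There are bundles of bare bonds with $K_\beta\to h$ and $K_\lambda\to+\infty$ in probability, and with $\mathbb EK_\beta^4$ bounded. For ±J couplings, $\mathbb Ee^{4|K_\beta|}$ is bounded as well.*

*(ii) Fix $\gamma>0$ and $0<s<1$, and let $Y\sim\mathcal N(\gamma,\gamma)$. There are bundles of bare bonds, depending on $\beta$, such that $K_\beta\Rightarrow sY$ and $K_\lambda\Rightarrow Y$ as $\beta\uparrow\lambda$.*

*Proof.* (i) By (5) we can choose $n$ so that $nm(\beta)^L\to h$ and $nq_0^L\to\infty$. Then $nq(\beta)^L\to0$, so $K_\beta\to h$, and (4) bounds the fourth moment. At $\lambda$ the mean and variance of the bundle are both asymptotic to $nq_0^L$, so $K_\lambda\to+\infty$. For ±J couplings $|C_L|\le\beta$, whence $\mathbb Ee^{\pm4C_L}=1+O(m(\beta)^L)$. This gives the exponential bound.

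(ii) Choose $L=L(\beta)\to\infty$ with $(m(\beta)/q_0)^L\to s$. Because $q'(\lambda)=2m'(\lambda)$, we then have $(q(\beta)/q_0)^L\to s^2$. Take $n=\lfloor\gamma/q_0^L\rfloor$. The constants in (4) are uniform for $\beta$ near $\lambda$, and $r/q$ stays away from $1$. The proof of Lemma 1 therefore gives the limits $\mathcal N(s\gamma,s^2\gamma)$ and $\mathcal N(\gamma,\gamma)$. ∎

At a fixed temperature above the line, then, bundles of bare bonds lose their randomness because $q<m$. To retain it we need a network for which this inequality is reversed.

## 3 Correlations which grow on heating

**Proposition 1.** *There is $\beta_*=\beta_*(\nu)\in(0,\lambda)$ such that, for every $\beta\in(\beta_*,\lambda)$, some network satisfies*
$$\mathbb E\tanh^2K_\beta>\mathbb E\tanh^2K_\lambda.\tag{6}$$
*For ±J couplings it can be taken to consist of parallel paths.*

*Proof.* Consider a fixed hypergraph with two terminals and one special pair edge. Give the special edge the coupling $sY$, with $Y\sim\mathcal N(\gamma,\gamma)$, and give the other edges the couplings $\lambda J_e$. Let $Q(s)$ be the mean square correlation of the terminals.

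It suffices to find such a system with $Q(s)>Q(1)$ for some $s\in(0,1)$. Indeed, replace the special edge by the bundle of Lemma 2(ii). As $\beta\uparrow\lambda$, the two sides of (6) converge to $Q(s)$ and $Q(1)$. The pair construction for ±J couplings is in Appendix A. The following construction works for every $\nu$.

Take two hubs joined by the special edge, and an even number $\ell$ of leaves $w_1,\dots,w_\ell$. Join $w_i$ to the two hubs by couplings $x_i=\lambda J_i$ and $y_i=\lambda J_i'$. Add sites $z_0,\dots,z_{\ell/2}$ and the four-spin edges $\{z_{k-1},z_k,w_{2k-1},w_{2k}\}$. The terminals are $z_0$ and $z_{\ell/2}$.

Under the Gibbs measure, the spin products over the four-spin edges are independent of each other and of the hubs and leaves. Therefore
$$Q(s)=q_0^{\ell/2}\,\mathbb EU^2,\qquad U=\langle\sigma_{w_1}\cdots\sigma_{w_\ell}\rangle.$$
Fix the first hub to be $+1$, and define
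$$a_{i,\pm}=\tanh(x_i\pm y_i),\qquad f_i=\tfrac12\ln\frac{\cosh(x_i+y_i)}{\cosh(x_i-y_i)},\qquad U_\pm=\prod_ia_{i,\pm},\qquad F=\sum_if_i.$$
The second hub feels the field $X=F+sY$. It equals $\pm1$ with probabilities $\pi_\pm=(1+e^{\mp2X})^{-1}$. Thus $U=\pi_+U_++\pi_-U_-$, and
$$U_+^2-U^2=\pi_-(U_+^2-U_-^2)+\pi_+\pi_-(U_+-U_-)^2.\tag{7}$$

We need a symmetry of a single leaf, whose index we drop. If $\varphi(-x,-y)=\varphi(x,y)$, then (1) gives
$$\mathbb E[e^{-f}\varphi]=\int\varphi\,\sqrt{\cosh(x+y)\cosh(x-y)}\;d\nu_0\,d\nu_0.$$
The measure on the right is invariant under $y\to-y$, which reverses $f$ and exchanges $a_+$ with $a_-$. Consequently $\mathbb Ee^{-2f}=1$ and $\mathbb E[fe^{-f}a_+a_-]=0$, and we may define
$$\alpha=\mathbb E[e^{-f}a_\pm^2],\qquad\alpha'=\mathbb E[e^{-f}a_+a_-],\qquad\zeta=\pm\mathbb E[fe^{-f}a_\pm^2].$$
Both $f$ and $a_+^2-a_-^2$ have the sign of $xy$. Hence
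$$\zeta=\tfrac12\mathbb E\big[e^{-f}f\,(a_+^2-a_-^2)\big]>0.$$

Put $\kappa=1/s\in[1,2)$. We use the integrals
$$\int e^{\kappa X}\pi_-\,dX=I(\kappa):=\frac{\pi}{2\sin(\pi\kappa/2)},\qquad\int e^{\kappa X}\pi_+\pi_-\,dX=\frac\kappa2I(\kappa).$$
The density of $Y$ is $(2\pi\gamma)^{-1/2}e^{-\gamma/2}e^{Y-Y^2/2\gamma}$. Substitute $Y=\kappa(X-F)$ in the average of (7) and let $\gamma\to\infty$. Dominated convergence applies because $\mathbb Ee^{-2F}=1$, and gives
$$\sqrt{2\pi\gamma}\,e^{\gamma/2}\big(\mathbb EU_+^2-\mathbb EU^2\big)\longrightarrow\Psi(\kappa):=\kappa I(\kappa)\,\mathbb E\Big[e^{-\kappa F}\Big(U_+^2-U_-^2+\frac\kappa2(U_+-U_-)^2\Big)\Big].\tag{8}$$
The same moment bound allows differentiation under the expectation. Using $I'(1)=0$, the leaf symmetry, and the independence of the leaves,
$$\Psi'(1)=\frac\pi2\,\mathbb E\Big[e^{-F}\big((U_+-U_-)^2-F(U_+^2-U_-^2)\big)\Big]=\pi\big(\alpha^\ell-\alpha'^{\,\ell}-\ell\zeta\alpha^{\ell-1}\big).\tag{9}$$
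This is negative for even $\ell>\alpha/\zeta$. Fix such an $\ell$, and then $\kappa\in(1,2)$ with $\Psi(\kappa)<\Psi(1)$. Since $\mathbb EU_+^2$ does not depend on $s$, (8) gives $Q(1/\kappa)>Q(1)$ for large $\gamma$. ∎

## 4 Full results for the effective coupling

**Theorem 1.** *Let $\beta_*<\beta<\lambda$.*

*(a) For every probability law $\mu$ on $\mathbb R$, there is a sequence of networks with $K_\beta\Rightarrow\mu$ and $K_\lambda\to+\infty$ in probability.*

*(b) For every symmetric probability law $\mu$, there is a sequence of networks with $K_\beta\Rightarrow\mu$ and $K_\lambda\to0$ in probability.*

*For ±J couplings the networks can be planar graphs with both terminals on the outer face, and (a) also holds whenever*
$$\tfrac12\lambda+\tfrac34\ln2\le\beta<\lambda.\tag{10}$$
*If $\mu$ has bounded support, we may require $\mathbb EK_\beta^4$ to be bounded, and in the ±J case also $\mathbb Ee^{4|K_\beta|}$.*

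By (2), the symmetry of $\mu$ in (b) is necessary. Thus, both for perfect order and for complete disorder on the line, gauge symmetry is the only constraint on the limiting coupling above it. As the concentration of negative bonds tends to zero, the interval (10) extends to twice the Nishimori temperature.

Taking $\mu$ concentrated at a large negative value gives a statement about decoding. There are codes in which optimal decoding recovers the bit $\sigma_0\sigma_1$ with probability tending to one, while decoding at a fixed, slightly higher temperature gets it wrong with probability tending to one.

*Proof.* Let $\mathcal K$ be the weak closure of the laws of $K_\beta$ over the permitted networks. Suppose a finite graph with two terminals carries independent couplings with laws in $\mathcal K$. Its effective coupling is a continuous function of these, so its law is also in $\mathcal K$. We use only series, parallel and Wheatstone bridge arrangements, all of which preserve the planarity condition.

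*Step 1: positive constants.* By Lemma 2(i), $\delta_h\in\mathcal K$ for all $h\ge0$.

*Step 2: centred Gaussians.* Take the network of Proposition 1, and let $m,q$ be its moments at $\beta$. By (2), the Cauchy–Schwarz inequality and (6),
$$|m|\le\big(q\,\mathbb E\tanh^2K_\lambda\big)^{1/2}<q.$$
Form bundles of this network with $n=\lfloor t/q^L\rfloor$. At $\lambda$ both of its moments equal $\mathbb E\tanh^2K_\lambda<q$. Lemma 1, applied at each temperature, gives
$$K_\beta\Rightarrow\mathcal N(0,t),\qquad K_\lambda\to0.\tag{11}$$

Under (10) we start instead from a bare ±J bond in parallel with the constant $h=\beta-\operatorname{artanh}\frac12$. This constant is positive, since (10) forces $\beta>\frac32\ln2$. The law of the bare bond lies in $\mathcal K$, as one sees by putting it in series with a large constant. Now $\theta=\tanh(h+\beta J)$ equals $-\frac12$ when $J=-1$, and satisfies $0<1-\theta<6e^{-4\beta}$ when $J=1$. Hence $\mathbb E\theta>0$, and
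$$\mathbb E\theta-\mathbb E\theta^2<\mathbb P(J=1)\big(6e^{-4\beta}-\tfrac34e^{-2\lambda}\big)\le0.$$
Lemma 1 again gives $\mathcal N(0,t)\in\mathcal K$.

*Step 3: negative constants.* Put the constant $c$ on the three edges of a path $0,u,v,1$. Put independent $\mathcal N(0,t)$ couplings on $\{0,v\}$ and $\{u,1\}$. As $t\to\infty$, these impose $\sigma_v=\epsilon\sigma_0$ and $\sigma_u=\epsilon'\sigma_1$, with independent uniform signs $\epsilon,\epsilon'$. The effective coupling becomes
$$c(\epsilon+\epsilon'+\epsilon\epsilon'),$$
which equals $3c$ with probability $\frac14$ and $-c$ with probability $\frac34$.

Put this in series with a constant $x>0$ and let $c\to\infty$. The result takes the values $\pm x$ and has mean $-x/2$. A sum of $n$ copies with $x=2h/n$ converges to $-h$. So $\mathcal K$ contains all constants and is invariant under translation.

*Step 4: all laws.* Put $\mathcal N(a\sqrt t,t)$ in series with $x$ and let $t\to\infty$. Varying $a$ and $x$ and translating, we obtain every law with two atoms.

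We continue by induction on the number of atoms. Translate $\mu$ so that its atoms are positive, and let $c$ be the largest, with weight $w$. The map $\phi_c$ is a bijection from $\mathbb R$ onto $(-c,c)$. By induction, $\mathcal K$ contains the law of a variable $K'$ such that $\phi_c(K')$ has the law $\mu$ conditioned to avoid $c$. Let $K''$ be independent of $K'$, equal to $a$ with probability $w$ and to $0$ otherwise. As $a\to\infty$, we have $\phi_c(K'+K'')\Rightarrow\mu$. Finitely supported laws are dense, so $\mathcal K$ contains every law.

*Step 5: behaviour on the line.* For (a), add to each approximating network, in parallel, a sufficiently late bundle from Lemma 2(i) with $h=0$. For (b), put a network from (a) in series with one from (11), and let $t\to\infty$. This multiplies $K_\beta$ by an independent uniform sign, while $K_\lambda\to0$ by (3).

Finally, suppose that $\mu$ is supported in $(-c,c)$. Approximate its image under $\phi_c^{-1}$, and put the result in series with a bundle from Lemma 2(i) with $h=c$. This gives the required limits. The moment bounds are inherited from that bundle by (3). ∎

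## 5 Phases above the Nishimori line

Let $M$ be the magnetization per site and $R$ the overlap per site of two replicas, both taken over all sites of the system. Their laws under $\mathbb E\langle\cdot\rangle$ are $P_m$ and $P_q$. Proofs for this section are in Appendix B.

**Corollary.** *Let $\beta_*<\beta<\lambda$. Consider any finite Ising system with independent random couplings of even order, at any positive temperature. There is a sequence of hypergraphs, with two- and four-spin couplings of law $\nu$, whose $P_m$ and $P_q$ at $\beta$ converge to those of the given system. At $\lambda$ both converge to $\frac12(\delta_{-1}+\delta_1)$. Pair couplings suffice for the ±J law.*

In particular, for even $p$ and $r$, the distributions $P_m$ and $P_q$ at any positive temperature in the phase diagrams of [3] can be reproduced above the line. The networks here grow with the accuracy required. To obtain phases which occupy an interval of temperatures, we now keep the network fixed.

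The *backbone* has $N$ sites and a Poisson number of edges, with mean $dN/2$ and independent uniform endpoints. Discard loops and replace each edge by a copy of a fixed network. We may also attach a fixed number of pendant bonds to every backbone site. We call the result a *decorated random graph*, and include its randomness in $\mathbb E$. Its mean degree is bounded and all its couplings have law $\nu$.

We say that *replica symmetry is broken* if
$$\liminf_{N\to\infty}\mathbb E\big[\langle R^4\rangle-\langle R^2\rangle^2\big]>0.\tag{12}$$
Then $|R|$ fluctuates within a single sample, and no subsequence of $P_q$ converges to a law $\frac12(\delta_{-q}+\delta_q)$.

**Theorem 2.** *Fix $\beta_0\in(\beta_*,\lambda)$. Each of the following holds for a suitable fixed network and all $\beta$ in an open interval about $\beta_0$. For ±J couplings only pair bonds are needed.*

*(a) Spin glass above a paramagnet. There is a decorated random graph with $\mathbb E\langle R^2\rangle_\lambda\to0$, for which $\mathbb E\langle M^2\rangle_\beta\to0$ and replica symmetry is broken at $\beta$.*

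*(b) Glassy ferromagnet. There is a decorated random graph for which $\liminf\mathbb E\langle M^2\rangle_\beta>0$ and replica symmetry is broken at $\beta$.*

*(c) Antiferromagnet. For ±J couplings, there is a planar periodic decoration of $\mathbb Z^2$ such that*
$$\liminf\,(-1)^{\|x-y\|_1}\,\mathbb E\langle\sigma_x\sigma_y\rangle_\beta\ge\tfrac12\qquad\text{for all }x,y\in\mathbb Z^2.$$
*The limit is along growing boxes with free boundary conditions.*

## 6 Conclusions

The identity $P_m=P_q$ gives no general protection against glassiness on the high temperature side of the Nishimori line. Arbitrarily close to the line, suitable networks reproduce any bond distribution. Spin glass and mixed phases then occur on sparse decorated graphs. The first Griffiths inequality, which holds on the line, can fail at all distances on a planar periodic ±J lattice. A proof that the hypercubic or infinite-range model is non-glassy above the line must therefore use the structure of that model as well as gauge symmetry.

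Two questions remain open here. We do not know whether Theorem 1 holds for all $\beta<\lambda$. Nor do we know whether the four-spin bonds can be avoided for Gaussian couplings.

## Appendix A: The pair network for ±J couplings

We complete the proof of Proposition 1. At $\lambda$, a path of two bonds has coupling $\pm\eta$, where $\tanh\eta=\tanh^2\lambda$. The two signs have probabilities $e^{\pm\eta}/(2\cosh\eta)$. Join the terminals by an odd number $\ell$ of such paths, and by the special edge. The total coupling $F$ of the paths satisfies
$$\mathbb P(F=x)=(\cosh\eta)^{-\ell}e^xp_\ell(x),$$
where $p_\ell$ is the law of a symmetric walk after $\ell$ steps of size $\eta$.

With $T=\tanh^2$, as $\gamma\to0$,
$$Q(s)=\mathbb ET(F)+\gamma\big[s\,\mathbb ET'(F)+\tfrac12s^2\,\mathbb ET''(F)\big]+o(\gamma).$$
It therefore suffices to have $\mathbb E[T'(F)+T''(F)]<0$. We then take $s$ slightly below $1$, and afterwards $\gamma$ small.

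The even part of $e^x(T'+T'')$ is $-2\operatorname{sech}''$. So we need
$$\sum_xp_\ell(x)\operatorname{sech}''(x)>0,\qquad\operatorname{sech}''=(2\tanh^2-1)\operatorname{sech}.\tag{13}$$
If $\eta\ge1$, this holds with $\ell=1$. If $\eta<1$, let $\ell\to\infty$ through odd values. The numbers $\sqrt\ell\,p_\ell(x)$ are uniformly bounded, and converge to the same positive constant at each odd multiple of $\eta$. Poisson summation gives, with $\omega_k=\pi k/\eta$,
$$\sum_{j\in\mathbb Z}\operatorname{sech}''\big((2j+1)\eta\big)=\frac\pi\eta\sum_{k\ge1}(-1)^{k+1}\omega_k^2\operatorname{sech}\frac{\pi\omega_k}2.$$
The function $\omega^2\operatorname{sech}(\pi\omega/2)$ is strictly decreasing for $\omega\ge\pi$, so this alternating sum is positive. Hence (13) holds for large odd $\ell$. ∎

## Appendix B: Proofs for §5

### B.1 Proof of the corollary

First we reduce the given system to pair interactions. For three spins $\sigma_1,\sigma_2,\sigma_3$, introduce spins $v,\tau$ with the weight
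$$\exp\big[-c(\sigma_1+\sigma_2+\sigma_3-v-2\tau)^2\big].$$
For each value of $(\sigma_1,\sigma_2,\sigma_3)$, exactly one choice of $(v,\tau)$ makes the square vanish, and it has $v=\sigma_1\sigma_2\sigma_3$. As $c\to\infty$, this lowers the order of an interaction by two. Repeat until only pairs remain.

Next replace the coupling of every pair of sites, including couplings equal to zero, by a network from Theorem 1(a). At $\beta$, the random Gibbs measure of the original spins converges in law to the given one. At $\lambda$ these spins align.

It remains to make the auxiliary sites negligible. Attach to each original site a complete graph on $L$ vertices which shares only that site with the rest. This does not alter the law of the existing spins. Truncation, Hoeffding's inequality and a union bound give
$$\max_\sigma\Big|\sum_{x<y}(J_{xy}-\mathbb EJ)\sigma_x\sigma_y\Big|=o(L^2)$$
in probability. Since $\mathbb EJ>0$, the squared magnetization of the complete graph tends to one at both temperatures. By exchangeability, all but a vanishing fraction of its spins agree with the shared site. Taking $L$ sufficiently large at each stage finishes the proof. ∎

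### B.2 Replica symmetry breaking on the backbone

In this subsection, the system is the backbone alone. It has independent copies of a coupling $K$ on its edges, and weight $e^H$ with $H=\sum_eK_e\sigma_e$. Loops only add a constant to $H$, and we retain them. Define
$$W=N^{-4}\sum_{i,k,i',k'}\big(\langle\sigma_i\sigma_k\sigma_{i'}\sigma_{k'}\rangle-\langle\sigma_i\sigma_k\rangle\langle\sigma_{i'}\sigma_{k'}\rangle\big)^2.$$
Let $\mathsf u$ and $\mathsf C$ be the thermal mean and covariance of the unit vector $\sigma\otimes\sigma/N$. Then $W=\operatorname{tr}\mathsf C^2$, and the thermal variance of $R^2$ is $\operatorname{tr}\mathsf C^2+2\mathsf u\cdot\mathsf C\mathsf u$. Hence, for any spin system,
$$W\le\operatorname{Var}(R^2)\le3\sqrt W,\qquad\operatorname{Var}(M^2)\le\sqrt W.\tag{14}$$

**Proposition 2.** *Let $b$ be sufficiently large, and let $j=0$ or $j=1.1\,b$. There is $\varepsilon>0$ such that*
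$$|d\,\mathbb EK-j|+|d\,\mathbb EK^2-b^2|+d\,\mathbb E|K|^3<\varepsilon\tag{15}$$
*implies $\liminf\mathbb EW>0$. When $j=1.1\,b$, it also implies $\liminf\mathbb E\langle M^2\rangle>0$.*

The proof combines the comparison method of Guerra and Toninelli [13] with the argument of Pastur and Shcherbina [14], that concentration of the overlap forces the replica symmetric equations. We use two facts about the Sherrington–Kirkpatrick (SK) pressure
$$P_N(b,j)=\frac1N\mathbb E\ln\sum_\sigma e^{bG(\sigma)+jNM^2/2},\qquad G(\sigma)=\frac1{\sqrt{2N}}\sum_{i,k}g_{ik}\sigma_i\sigma_k.$$
Here the $g_{ik}$, and $z$ below, are independent standard Gaussians.

- Guerra's bound [15]: for $q\in[0,1]$, we have $P_N(b,0)\le\mathbb E\ln2\cosh(b\sqrt q\,z)+b^2(1-q)^2/4$.
- Pei [8, Theorem 1.1]: for $j>b>1$, the SK model has $\liminf\mathbb E\langle M^2\rangle>0$. This is needed only for Theorem 2(b).

Put $q=1-\sqrt{2/\pi}/b$ in Guerra's bound. As $b\to\infty$, its right side is $b\sqrt{2/\pi}-1/(2\pi)+o(1)$. Therefore
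$$e_0:=\limsup_N\frac1N\mathbb E\max_\sigma G(\sigma)<\sqrt{2/\pi}.\tag{16}$$

*Proof of Proposition 2.* Constants in $O(\cdot)$ may depend on $b$, but not on $N$, $d$ or the law of $K$.

*Step 1: comparison with the SK model.* For fixed $s$ and $y$,
$$\frac1N\mathbb E\ln\sum_\sigma e^{sH-yNM^2/2}=P_N(sb,sj-y)+O(\varepsilon).\tag{17}$$
It suffices to treat $s=1$. Interpolate using mean degree $ud$, $0\le u\le1$, and the additional exponent $\sqrt{1-u}\,bG+(1-u)jNM^2/2$. With $i,k$ uniform sites, the derivative of the pressure is
$$\frac d2\,\mathbb E\ln\langle e^{K\sigma_i\sigma_k}\rangle-\frac j2\,\mathbb E\langle M^2\rangle-\frac{b^2}4\big(1-\mathbb E\langle R^2\rangle\big).$$
Writing $c_{ik}=\langle\sigma_i\sigma_k\rangle$, the logarithm is $Kc_{ik}+\frac12K^2(1-c_{ik}^2)+O(|K|^3)$. The averages of $c_{ik}$ and $c_{ik}^2$ are $\langle M^2\rangle$ and $\langle R^2\rangle$. So the derivative is $O(\varepsilon)$, which proves (17).

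Let $j=1.1\,b$. Jensen's inequality and (17), with $y=0.1\,b$, give
$$\tfrac y2\,\mathbb E\langle M^2\rangle\ge P_N(b,j)-P_N(b,b)-O(\varepsilon).$$
By Pei's theorem and Fatou's lemma, the difference of pressures has positive lower limit. Thus, for all small $\varepsilon$,
$$\liminf\mathbb E\langle M^2\rangle\ge c(b)>0.\tag{18}$$

Let $j=0$. By (16), fix $s>1$, independently of $b$, with $e_1:=se_0/(s-1)<\sqrt{2/\pi}$. Convexity in $s$ and (17) give
$$\frac1N\mathbb E\langle H\rangle\le\frac{P_N(sb,0)-P_N(b,0)}{s-1}+O(\varepsilon)\le be_1+O(\varepsilon)+o(1),$$
where we used $P_N(b,0)\ge\ln2$. On the other hand, adding one edge to the Poisson graph gives
$$\frac1N\mathbb E\langle H\rangle=\frac d2\,\mathbb E\frac{K\langle\sigma_i\sigma_ke^{K\sigma_i\sigma_k}\rangle}{\langle e^{K\sigma_i\sigma_k}\rangle}=\frac{b^2}2\big(1-\mathbb E\langle R^2\rangle\big)+O(\varepsilon).$$
Hence
$$b\big(1-\mathbb E\langle R^2\rangle\big)\le2e_1+O(\varepsilon)+o(1).\tag{19}$$

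*Step 2: factorization.* Suppose that $\mathbb EW\to0$ along a subsequence. Let $\langle\cdot\rangle'$ be the Gibbs average with sites $1$ and $2$ removed. Its density with respect to the marginal of $\langle\cdot\rangle$ is at most $\exp(2\sum|K_e|)$, with the sum over the removed edges. This bound is tight in $N$. By (14), $R^2$ and $M^2$ therefore concentrate under $\langle\cdot\rangle'$ around their original thermal means. In particular $W'\to0$ in probability.

For any function $\varphi$ of the remaining spins with $|\varphi|\le1$, the average over $i,k$ of $\operatorname{Cov}'(\varphi,\sigma_i\sigma_k)^2$ is at most $\|\mathsf C'\|\le\sqrt{W'}$. By induction, every even correlation of fixed order factorizes into the pair correlations $c_{ik}=\langle\sigma_i\sigma_k\rangle'$. This holds in mean square over the sites, and for any pairing.

Let $\xi_1\ge\xi_2\ge\dots\ge0$ be the eigenvalues of $(c_{ik})/(N-2)$. Comparing two pairings of four sites gives
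$$2\Big(\sum_{a\ge2}\xi_a^2\Big)^2\le2\sum_{a\ne a'}\xi_a^2\xi_{a'}^2=\operatorname*{avg}_{i,k,i',k'}(c_{ik}c_{i'k'}-c_{ii'}c_{kk'})^2\longrightarrow0.$$
So $c_{ik}=m_im_k+o(1)$ in mean square, where $(m_im_k)$ is the top spectral component of $(c_{ik})$. Moreover $m_i^2\le c_{ii}=1$.

Odd correlations vanish. It follows that any fixed number of uniformly chosen spins are asymptotically independent with means $m_i$, up to a common random sign. Let $\bar m$ and $\bar q$ be the averages of $m_i$ and $m_i^2$. Then
$$\langle M^2\rangle=\bar m^2+o(1),\qquad\langle R^2\rangle=\bar q^{\,2}+o(1).$$

*Step 3: the replica symmetric equations.* The edges at sites $1$ and $2$ are independent of the system with these sites removed. With probability tending to one, no edge joins the two sites. Step 2 therefore gives
$$\langle\sigma_1\sigma_2\rangle=\tanh X_1\tanh X_2+o(1).$$
Given $(m_i)$, the variables $X_1,X_2$ are independent. Each is a sum of a Poisson$(d)$ number of independent terms $\operatorname{artanh}(m_i\tanh K)$, with $i$ uniform.

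Such a term has the sign of $m_iK$, and its modulus lies between $|m_i|\tanh|K|$ and $|m_iK|$. By (15), $X_1$ has mean $j\bar m+O(\varepsilon)$ and variance $b^2\bar q+O(\varepsilon)$, and the total third absolute moment of its terms is $O(\varepsilon)$. Lindeberg's replacement argument now applies to $\tanh$ and $\tanh^2$. Put
$$\mathcal M=\mathbb E_z\tanh(j\bar m+b\sqrt{\bar q}\,z),\qquad\mathcal Q=\mathbb E_z\tanh^2(j\bar m+b\sqrt{\bar q}\,z).$$
By exchangeability of the sites, for every continuous $\chi:[0,1]\to[0,1]$,
$$\mathbb E\bar m^2=\mathbb E\mathcal M^2+O(\varepsilon)+o(1),\qquad\mathbb E\big[\chi(\bar q)(\mathcal Q^2-\bar q^{\,2})\big]=O(\varepsilon)+o(1).\tag{20}$$

*Step 4: contradiction.* If $j=0$, then $\mathcal Q\le\mathbb E\tanh^2(bz)$, and
$$b\big[1-(\mathbb E\tanh^2bz)^2\big]\longrightarrow2\sqrt{2/\pi}>2e_1\qquad(b\to\infty).$$
Taking $\chi=1$ in (20) contradicts (19), provided $b$ is large and then $\varepsilon$ is small.

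Now let $j=1.1\,b$. The function $\tanh^2$ is even and increases with $|x|$, so $\mathcal Q\ge\mathbb E_z\tanh^2(b\sqrt{\bar q}\,z)$. The ratio of this lower bound to $\bar q$ is decreasing in $\bar q$. For large $b$ we thus have $\mathcal Q\ge1.01\,\bar q$ whenever $\bar q\le0.95$.

Choose $\chi=1$ on $[0,0.9]$ and $\chi=0$ on $[0.95,1]$. Since $\bar m^2\le\bar q$, (20) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\bar m^2\,\mathbf 1_{\bar q\le0.9}\big]=O(\sqrt\varepsilon)+o(1).$$
We always have $|\mathcal M|\le j|\bar m|$. When $\bar q\ge0.9$, bounding the Gaussian density by its maximum gives the stronger estimate
$$\mathcal M^2\le\frac{2j^2}{\pi b^2\bar q}\,\bar m^2\le0.86\,\bar m^2.$$
The first equation of (20) now yields $\mathbb E\bar m^2=O(\sqrt\varepsilon)+o(1)$. This contradicts (18) for small $\varepsilon$. ∎

### B.3 Proof of Theorem 2

Take $j=0$ for (a) and $j=1.1\,b$ for (b), with $b$ and $\varepsilon$ from Proposition 2. For large $d$, the law $\mu$ giving equal weight to $j/d\pm b/\sqrt d$ satisfies (15). By Theorem 1 and its fourth moment bound, so does $K_{\beta_0}$ for some network. In case (a) we use Theorem 1(b), and require in addition
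$$d\,\mathbb E\tanh|K_\lambda|<1.\tag{21}$$
For this fixed network, the moments in (15) are continuous in $\beta$. So (15) holds on an open interval about $\beta_0$.

Summing out the decorations leaves exactly the model of B.2. The backbone contains a positive limiting fraction of all sites, and $W$ is a normalized sum of squares. Hence $\liminf\mathbb EW>0$ holds for the whole system too, and (14) gives (12).

*(a)* By Ginibre's inequality [16], $|\langle\sigma_i\sigma_k\rangle_\lambda|$ is at most the correlation for the couplings $|K_{\lambda,e}|$. By Fisher's bound [17], this is at most the sum of $\prod_e\tanh|K_{\lambda,e}|$ over self-avoiding paths from $i$ to $k$. The expected number of such paths of length $\ell$ from a given site is at most $d^\ell$. By (21), the mean of $|\langle\sigma_i\sigma_k\rangle_\lambda|$ over backbone pairs is therefore $O(1/N)$.

Given the backbone spins, different networks are independent. The conditional mean of an internal spin is an odd function of the two terminal spins, hence a linear combination of them with coefficients of modulus at most one. The average of $|\langle\sigma_x\sigma_y\rangle_\lambda|$ over all pairs of sites is thus bounded by a constant times
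$$N^{-2}\sum_{i,k}(1+d_i)(1+d_k)\,|\langle\sigma_i\sigma_k\rangle_\lambda|,$$
where the $d_i$ are the backbone degrees. This tends to zero in mean by the Cauchy–Schwarz inequality. So $\mathbb E\langle R^2\rangle_\lambda\to0$, and (2) gives $\mathbb E\langle M^2\rangle_\beta\to0$.

*(b)* The backbone is magnetized by (18). Attach $D$ pendant bonds to each backbone site, which does not change the law of the other spins. In mean square, the sum of the pendant spins equals $D\,m(\beta)\sum_i\sigma_i$ up to $o(N)$, where $m(\beta)>0$ is the bare-bond moment in (5). All other spins contribute at most $CN$, with $C$ independent of $D$. A large fixed $D$ gives $\liminf\mathbb E\langle M^2\rangle_\beta>0$.

*(c)* Apply Theorem 1(a) with $\mu=\delta_{-c}$ and $c$ large. By the exponential moment bound, some planar network has $\rho:=\mathbb Ee^{2K_\beta}$ as small as we wish, for all $\beta$ near $\beta_0$. Place it on every edge of $\mathbb Z^2$ and reverse the spins of one sublattice.

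We use the quenched Peierls argument [18]. Flipping one side of a minimal edge cut of length $\ell$ shows that the averaged probability that all its edges join opposite spins is at most $\rho^\ell$. There are at most $2\ell3^\ell$ closed contours of length $\ell$ surrounding $x$ or $y$. Cuts which separate $x$ from $y$ and reach the boundary have total weight tending to zero as the box grows. For small $\rho$, the limiting probability that the transformed spins at $x$ and $y$ differ is therefore at most $\frac14$. ∎

## References

1. H. Nishimori, *Prog. Theor. Phys.* **66** (1981) 1169.
2. N. Sourlas, *Nature* **339** (1989) 693.
3. P. Gillin, H. Nishimori and D. Sherrington, Multispin Ising spin glasses with ferromagnetic interactions, arXiv:cond-mat/0103292.
4. H. Nishimori and D. Sherrington, Absence of replica symmetry breaking in a region of the phase diagram of the Ising spin glass, arXiv:cond-mat/0008139.
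5. S. Morita, H. Nishimori and P. Contucci, *J. Phys. A* **37** (2004) L203.
6. J. Barbier and D. Panchenko, *Commun. Math. Phys.* **393** (2022) 1199.
7. A. V. Dell'Abate and L. Budzynski, Bayesian inference with structured signal: static replica symmetry breaking on the Nishimori line in the planted spin glass, arXiv:2608.02373.
8. Y. R. Pei, Vertical and reentrant ferromagnetic boundaries below the Nishimori point, arXiv:2609.37479.
9. H. Nishimori, Reentrance and temperature chaos in the $p$-spin Ising spin glass, arXiv:2608.23904.
10. A. D. Sokal, *Combin. Probab. Comput.* **13** (2004) 221.
11. L. A. Goldberg and M. Jerrum, *Inform. and Comput.* **206** (2008) 908.
12. G. De las Cuevas and T. S. Cubitt, *Science* **351** (2016) 1180.
13. F. Guerra and F. L. Toninelli, *J. Stat. Phys.* **115** (2004) 531.
14. L. A. Pastur and M. V. Shcherbina, *J. Stat. Phys.* **62** (1991) 1.
15. F. Guerra, *Commun. Math. Phys.* **233** (2003) 1.
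16. J. Ginibre, *Commun. Math. Phys.* **16** (1970) 310.
17. M. E. Fisher, *Phys. Rev.* **162** (1967) 480.
18. T. Horiguchi and T. Morita, *J. Phys. A* **15** (1982) L75.
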